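# One Inequality for Mixed Pareto-Lexicographic Regret in Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Xue, Yi, and Zhang (2024) bounded the regret of two linear bandit algorithms under mixed Pareto-lexicographic orders, one for priority chains and one for priority levels. We derive both bounds from a single inequality that holds in every round. The proof does not count exploration rounds, follow an optimal arm through the filters, or use induction over priorities. The estimation error is bounded from scratch, and the constant 100 drops to 8. We also examine the stronger claim that each digit of the regret is bounded separately. It holds for a single chain in dimension at least two, but fails for both algorithms in general.

## Introduction

In a multi-objective stochastic linear bandit (MOSLB), each action returns several noisy rewards whose means are linear in its context. The Pareto order treats these objectives equally, while the lexicographic order ranks them strictly. Cheng et al. (2024) studied two mixtures of these orders, priority chains (MPL-PC) and priority levels (MPL-PL). Their main theorems bound the regret of the corresponding algorithms, MOSLB-PC and MOSLB-PL.

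Both algorithms explore whenever some confidence width exceeds a threshold $\epsilon$, and otherwise pass the arms through a sequence of filters. The established analysis of such a scheme (Hüyük and Tekin 2021) follows the same structure. It validates the confidence intervals, counts the exploration rounds, and treats each priority by showing that an optimal arm has survived the earlier filters.

Much of this can be dropped. The regret is a *gross*-scalar, and *gross*-scalars are compared lexicographically, so a strict bound on the leading digit proves the whole inequality. That digit is controlled by the first filter alone. Our contributions are as follows.

- We prove both theorems by summing
$$r_t\le 2\kappa\epsilon+2w_t(a_t)^2/\epsilon^2 .$$
Here $r_t$ bounds the leading digit of the regret in round $t$, and $w_t(a_t)$ is the width of the played arm. The factor $\kappa$ is the number of arms for chains and $1$ for levels.
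- The proof is self-contained apart from Ville's inequality and elementary linear algebra and integration. It tolerates confidence intervals that are too short by a factor $3/2$. It therefore covers dimension one, where the usual self-normalized bound does not justify the radius used by the algorithms.
- Separately, we give a positive result and two counterexamples on the lower digits.

After reviewing related work, we describe the problem, state the theorems, and present the examples. Appendix A contains the entire proof of the two theorems. Appendix B concerns the lower digits and is not needed for them.

## Related Work

### Stochastic Bandits

Dani, Hayes, and Kakade (2008) and Abbasi-Yadkori, Pál, and Szepesvári (2011) control sums of squared widths by a determinant. The latter paper also bounds the estimation error by the method of mixtures (see de la Peña, Lai, and Shao 2009). Steps 2 and 3 of our proof are their arguments, written out in the form we need. Bounding the number of wide rounds by the same determinant is also standard; see Gales, Sethuraman, and Jun (2022, Lemma 7).

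### Multi-objective Bandits

Drugan and Nowe (2013) introduced the Pareto suboptimality gap, and Lu et al. (2019) analyzed the Pareto front of upper confidence bounds in generalized linear models. Joseph et al. (2016) chained overlapping confidence intervals, and Hüyük and Tekin (2021) used this device for lexicographic bandits. The two observations about filters in Step 4 come from these works. Our part is the reduction to the leading digit and the common per-round inequality.

The closest work is Cheng et al. (2024). Its proofs are deferred to an appendix that we have not seen, so our comparison is with the ingredients given in its main text and with the analysis of Hüyük and Tekin. We know of no other proof of its theorems. Later $\widetilde O(\sqrt T)$ bounds for lexicographic orders (Xue et al. 2025, 2026) concern different algorithms.

### Grossone Methodology

Sergeyev (2017) computes with an infinite unit ①. For our purposes, a *gross*-scalar is a finite sum $\sum_k z_k①^{k}$ with real digits $z_k$. Addition is digitwise, and two *gross*-scalars are compared at the highest power where their digits differ.

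## Problem Description

There are $K<\infty$ arms and $m$ objectives. In round $t\in[T]$ the learner sees contexts $\mathbf x_{t,a}\in\mathbb R^d$, which may depend on the past. It plays an arm $a_t$, with context $\mathbf x_t=\mathbf x_{t,a_t}$, and observes
$$y_{t,i}=\mu_{t,i}(a_t)+\eta_{t,i},\qquad \mu_{t,i}(a)=\langle\boldsymbol\theta_i^*,\mathbf x_{t,a}\rangle,\qquad i\in[m].$$
We assume $\|\mathbf x_{t,a}\|\le1$ and $\|\boldsymbol\theta_i^*\|\le1$. The noise is $R$-sub-Gaussian for some $R>0$:
$$\mathbb E\left[e^{s\eta_{t,i}}\mid\mathcal G_t\right]\le e^{s^2R^2/2}\qquad(s\in\mathbb R),$$
where $\mathcal G_t$ records everything up to and including the choice of $a_t$. We write $\|\mathbf x\|_V=\sqrt{\mathbf x^\top V\mathbf x}$.

### Pareto Order

A vector *dominates* another if it is at least as large in every entry and larger in some entry. The *Pareto gap* of an arm is the infimum of the reals $\zeta\ge0$ such that, after $\zeta$ is added to each entry of its mean vector, no arm's mean vector dominates it.

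### Mixed Pareto-lexicographic Orders

**MPL-PC.** The objectives are partitioned into ordered chains of length at most $|c|_{\max}$. The value of arm $a$ on a chain $(i_1,\dots,i_n)$ is $\sum_k①^{1-k}\mu_{t,i_k}(a)$. Call $\zeta=\zeta_1+\zeta_2①^{-1}+\cdots$ *admissible* if its digits are nonnegative and adding it to every chain value of $a_t$ gives a vector that no arm's vector of chain values dominates. With $\widetilde\Delta_t$ the infimum of the admissible $\zeta$, the regret is
$$PCR(T)=\sum_{t=1}^T\widetilde\Delta_t .$$

**MPL-PL.** The objectives are partitioned into $l$ levels of decreasing priority. With $\Delta_{t,k}$ the Pareto gap of $a_t$ in the objectives of level $k$, the regret is
$$PLR(T)=\sum_{t=1}^T\sum_{k=1}^l①^{1-k}\,\Delta_{t,k}\,\mathbb I(\Delta_{t,j}=0\text{ for all }j<k).$$
For $k\ge2$, the gap may be measured against all arms or only against those optimal at the earlier levels. Nothing below depends on this choice.

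**Remark.** Eq. (6) and the two theorems of Cheng et al. print the weights as $①^{k-1}$. We use $①^{1-k}$, which makes the first priority the most important and agrees with their Eq. (1) and Figures 3–5. Our Theorem 1 implies their printed Theorem 1, whose right side is larger. For Theorem 2 the sign must be corrected, as Example 2 shows.

## The Learning Algorithms

Both algorithms of Cheng et al. maintain
$$V_t=I+\sum_{s<t}\mathbf x_s\mathbf x_s^\top,\qquad \hat{\boldsymbol\theta}_{t,i}=V_t^{-1}\sum_{s<t}y_{s,i}\mathbf x_s,\qquad \gamma_t=R\sqrt{d\log\frac{m(1+t)}{\delta}}+1 .$$
The estimate, width, and upper confidence bound of arm $a$ are
$$\hat y_{t,i}(a)=\langle\hat{\boldsymbol\theta}_{t,i},\mathbf x_{t,a}\rangle,\qquad w_t(a)=\gamma_t\|\mathbf x_{t,a}\|_{V_t^{-1}},\qquad u_{t,i}(a)=\hat y_{t,i}(a)+w_t(a).$$
If some arm has $w_t(a)>\epsilon$, the algorithm *explores* by playing such an arm at random. Otherwise it *exploits*, as described next.

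### MOSLB-PC

Two arms are *linked* in objective $i$ if their intervals $[\hat y_{t,i}-w_t,\ \hat y_{t,i}+w_t]$ meet. The filter of a chain $(i_1,\dots,i_n)$ starts from $\mathcal A_0=[K]$. At stage $k$ it takes an arm $\hat a_k$ maximizing $u_{t,i_k}$ over $\mathcal A_{k-1}$. It then keeps, as $\mathcal A_k$, the arms of $\mathcal A_{k-1}$ joined to $\hat a_k$ by a path of links in objective $i_k$. The filter returns $\mathcal A_n$, and $a_t$ is drawn uniformly from the union of the sets returned by all chains.

**Theorem 1.** *Let $T\ge2$, $\delta\in(0,1)$ and $\epsilon>0$. With probability at least $1-\delta$, MOSLB-PC satisfies*
$$PCR(T)\le\sum_{k=1}^{|c|_{\max}}①^{1-k}\left(8\epsilon^{-2}d\gamma_T^2\log T+2TK\epsilon\right).$$

**Remark.** This is Theorem 1 of Cheng et al. with 8 in place of 100. For $\epsilon=d^{2/3}(KT)^{-1/3}$, the bracket is $\widetilde O((dKT)^{2/3})$.

The next statement adds a guarantee at every position of the chain that selected the arm, in the manner of Hüyük and Tekin (2021).

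**Proposition 1.** *Suppose also that $d\ge2$. With probability at least $1-\delta$, the following hold together with the bound of Theorem 1.*

*(a) In any exploitation round, let $(i_1,\dots,i_n)$ be a chain whose filter returns $a_t$, and let $k\le n$. If an arm $b$ has $\mu_{t,i_h}(b)\ge\mu_{t,i_h}(a_t)$ for all $h<k$, then $\mu_{t,i_k}(b)-\mu_{t,i_k}(a_t)\le2K\epsilon$.*

*(b) If there is only one chain, every digit of $PCR(T)$ is at most $8\epsilon^{-2}d\gamma_T^2\log T+2TK\epsilon$.*

### MOSLB-PL

This algorithm starts from all arms and visits the levels in order. At each level it discards the arms whose vector of upper confidence bounds on that level is dominated by that of another remaining arm. It draws $a_t$ uniformly from the survivors.

**Theorem 2.** *Let $T\ge2$, $\delta\in(0,1)$ and $\epsilon>0$. With probability at least $1-\delta$, MOSLB-PL satisfies*
$$PLR(T)\le\sum_{k=1}^{l}①^{1-k}\left(8\epsilon^{-2}d\gamma_T^2\log T+2T\epsilon\right).$$

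**Remark.** This is Theorem 2 of Cheng et al., again with 8 in place of 100. For $\epsilon=d^{2/3}T^{-1/3}$, the bracket is $\widetilde O((dT)^{2/3})$. The condition $T\ge2$ is implicit in both original statements, which fail at $T=1$ (see below).

## Examples

Theorems 1 and 2, like the originals, are inequalities between *gross*-scalars. We show that they cannot be strengthened to digitwise inequalities in general.

Fix $d$, $R$ and $\delta$, and let the noise be zero. Use two arms $a$ and $b$, with contexts $\mathbf 0$ and a unit vector $\mathbf e$ in every round. Then $w_t(a)=0$ and $w_t(b)=\gamma_t/\sqrt{n+1}$, where $n<T$ counts the earlier plays of $b$. So every exploration round plays $b$, and there are at most $\gamma_T^2/\epsilon^2$ such rounds.

If $T=m=1$, $\boldsymbol\theta_1^*=-\mathbf e$ and $\epsilon<1/4$, the regret is $1$ while both bounds are at most $4\epsilon$. This explains the condition $T\ge2$. In the next two examples, $T\to\infty$ and $\epsilon=\Theta(T^{-1/3})$. The number of exploration rounds and the brackets in the theorems, with either constant, are then $o(T)$.

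### MPL-PC

**Example 1.** Take the chains $(1)$ and $(2,3)$, with $\boldsymbol\theta_1^*=T^{-1/2}\mathbf e$, $\boldsymbol\theta_2^*=\mathbf 0$ and $\boldsymbol\theta_3^*=\mathbf e$. The chain values are $(0,0)$ for $a$ and $(T^{-1/2},①^{-1})$ for $b$. Hence $a$ has gap $①^{-1}$ and $b$ has gap $0$.

Since $0\le\hat y_{t,1}(b)\le T^{-1/2}\le w_t(b)$, the arms are always linked in objective 1. Every exploitation round therefore chooses between them by a fair coin. With probability tending to one, the second digit of $PCR(T)$ exceeds $T/3$.

### MPL-PL

**Example 2.** Take the levels $\{1\}$ and $\{2\}$, with $\boldsymbol\theta_1^*=\mathbf 0$ and $\boldsymbol\theta_2^*=-\mathbf e$. Since $u_{t,1}(b)=w_t(b)>0=u_{t,1}(a)$, arm $b$ is played in every round. Both arms are optimal at level 1, and $b$ has gap $1$ at level 2. Thus $PLR(T)=T①^{-1}$, whose second digit is linear in $T$. With the weights $①^{k-1}$ on both sides, the regret would be $T①$ and Theorem 2 would be false.

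## Conclusions

The regret bounds of MOSLB-PC and MOSLB-PL follow from one per-round inequality, in which the two algorithms differ only through their first filter. Examples 1 and 2 show that sublinear regret in every digit would require different algorithms or further assumptions.

## Appendix A: Proof of Theorems 1 and 2

We use Ville's inequality (Ville 1939): a nonnegative supermartingale $(M_t)$ with $M_1=1$ satisfies $\Pr(\exists t: M_t\ge1/\alpha)\le\alpha$ for every $\alpha>0$.

For MOSLB-PC, let $H$ consist of the first objective of each chain, and put $\kappa=K$. For MOSLB-PL, let $H$ be the first level, and put $\kappa=1$.

**Step 1: The leading digit suffices.** Define
$$r_t=\max_{b\in[K]}\ \min_{i\in H}\ \big(\mu_{t,i}(b)-\mu_{t,i}(a_t)\big)\in[0,2].$$
After any real $\zeta>r_t$ is added to its means, $a_t$ strictly beats each arm in some objective of $H$, and so is undominated. Hence the $①^0$ digit of $\widetilde\Delta_t$, respectively the number $\Delta_{t,1}$, is at most $r_t$. It is therefore enough to prove that, with probability at least $1-\delta$,
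$$\sum_{t=1}^T r_t\le4\epsilon^{-2}d\gamma_T^2\log(1+T)+2T\kappa\epsilon. \tag{1}$$
Indeed, $\log(1+T)<2\log T$ for $T\ge2$. So (1) makes the leading digit of the regret strictly smaller than that of the claimed bound, which decides the comparison.

**Step 2: The widths.** Since $I\preceq V_t\preceq tI$, we have $q_t:=\|\mathbf x_t\|_{V_t^{-1}}^2\le1$ and $\det V_t\le t^d$. A rank-one update gives $\det V_{t+1}=(1+q_t)\det V_t$. As $q\le2\log(1+q)$ on $[0,1]$,
$$\sum_{t=1}^Tw_t(a_t)^2\le\gamma_T^2\sum_{t=1}^Tq_t\le2\gamma_T^2\log\det V_{T+1}\le2d\gamma_T^2\log(1+T). \tag{2}$$

**Step 3: The estimates.** Fix $i$ and let $S_t=R^{-1}\sum_{s<t}\eta_{s,i}\mathbf x_s$. Completing the square gives
$$M_t:=(2\pi)^{-d/2}\int_{\mathbb R^d}\exp\Big(\langle\lambda,S_t\rangle-\tfrac12\|\lambda\|_{V_t}^2\Big)\,d\lambda=\frac{\exp\big(\frac12\|S_t\|_{V_t^{-1}}^2\big)}{\sqrt{\det V_t}} .$$
Round $t$ multiplies the integrand by $\exp\big(\langle\lambda,\mathbf x_t\rangle\eta_{t,i}/R-\frac12\langle\lambda,\mathbf x_t\rangle^2\big)$, whose mean given $\mathcal G_t$ is at most $1$. By Tonelli's theorem, $M_t$ is a nonnegative supermartingale, and $M_1=1$.

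Apply Ville's inequality with $\alpha=\delta/m$ to each objective. With probability at least $1-\delta$, for all $i$ and $t$,
$$\|S_t\|_{V_t^{-1}}^2\le d\log t+2\log(m/\delta).$$
We work on this event from now on. We have $\hat{\boldsymbol\theta}_{t,i}-\boldsymbol\theta_i^*=V_t^{-1}(RS_t-\boldsymbol\theta_i^*)$ and $\|\boldsymbol\theta_i^*\|_{V_t^{-1}}\le1$. By Cauchy–Schwarz, every arm $a$ satisfies
$$|\hat y_{t,i}(a)-\mu_{t,i}(a)|\le\Big(R\sqrt{d\log t+2\log(m/\delta)}+1\Big)\|\mathbf x_{t,a}\|_{V_t^{-1}}\le\tfrac32w_t(a), \tag{3}$$
because the bracket is at most $\sqrt2\,\gamma_t$.

**Step 4: One inequality for every round.** With $\rho=w_t(a_t)/\epsilon$, we claim that
$$r_t\le2\kappa\epsilon+2\rho^2. \tag{4}$$
If $\epsilon\ge1$ or $\rho>1$, this follows from $r_t\le2$. Otherwise the round exploits, so all widths are at most $\epsilon<1$. In that case every arm $b$ has an objective $i\in H$ with
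$$u_{t,i}(b)\le u_{t,i}(a_t)+2(\kappa-1)\epsilon. \tag{5}$$

- For MOSLB-PL, (5) holds because $b$ did not eliminate $a_t$ at the first level.
- For MOSLB-PC, let $i$ be the first objective of a chain whose filter returns $a_t$. A path of at most $K-1$ links leads from $a_t$ to a maximizer of $u_{t,i}$ over all arms. Each interval has length at most $2\epsilon$, so each link raises $u_{t,i}$ by at most $2\epsilon$.

By (3), $\mu_{t,i}(b)\le u_{t,i}(b)+\frac12\epsilon$ and $\mu_{t,i}(a_t)\ge u_{t,i}(a_t)-\frac52\rho\epsilon$. Together with (5), this gives
$$\mu_{t,i}(b)-\mu_{t,i}(a_t)\le2\kappa\epsilon+\tfrac12(5\rho-3)\epsilon\le2\kappa\epsilon+\rho^2\epsilon,$$
where the last step is $(1-\rho)(3-2\rho)\ge0$. Since $b$ was arbitrary and $\epsilon<1$, (4) follows.

Summing (4) over $t$ and applying (2) gives (1). This proves both theorems. ∎

## Appendix B: Proof of Proposition 1

We stay on the event of Step 3. For $d\ge2$ the bracket in (3) is at most $\gamma_t$, so every confidence interval contains its mean.

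(a) We show by induction that $b\in\mathcal A_h$ for all $h<k$, the case $h=0$ being trivial. If $b\in\mathcal A_{h-1}$, then in objective $i_h$ and round $t$,
$$\hat y(a_t)-w(a_t)\le\mu(a_t)\le\mu(b)\le u(b)\le u(\hat a_h).$$
The intervals along a path of links from $a_t$ to $\hat a_h$ cover the segment between the two outer terms. One of them therefore contains $u(b)$, and $b\in\mathcal A_h$.

Hence $b\in\mathcal A_{k-1}$. The path argument of Step 4, now in objective $i_k$, gives
$$\mu(b)\le u(\hat a_k)\le u(a_t)+2(K-1)\epsilon\le\mu(a_t)+2K\epsilon .$$

(b) Let $b$ have the largest chain value in round $t$, and let $g$ be that value minus the value of $a_t$. Then $\widetilde\Delta_t$ is the least $\zeta\ge g$ with nonnegative digits. It is obtained from $g$ by replacing the first negative digit, if there is one, and all later digits by zero.

So a nonzero $k$-th digit of $\widetilde\Delta_t$ equals $\mu_{t,i_k}(b)-\mu_{t,i_k}(a_t)$, and all earlier differences are then nonnegative. Such a digit is at most $2$ in every round, and at most $2K\epsilon$ in exploitation rounds by (a). Every digit thus satisfies (4) in place of $r_t$, and summing with (2) completes the proof. ∎
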